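\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{example}{\bfseries Example}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\newcommand{\x}{\bm{x}}
\newcommand{\uu}{\bm{u}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\p}{\bm{p}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\allowdisplaybreaks[4]

\title{\LARGE \bf Exact Reachability of Neural Feedback Systems in Fixed
Dimension: Sublinear Hybrid Zonotopes for Shallow Controllers or Long Horizons}
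\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reachable sets of a linear plant with a ReLU network controller and a hybrid zonotope initial set are hybrid zonotopes. Existing exact constructions need, in the worst case, a number of generators proportional to the number of neurons times the horizon. This paper lowers that count when the state dimension, input dimension and depth are fixed. Let $M$ be the product of the hidden widths, and let the first weight matrix have rank at most $d$; the state dimension is always a valid choice of $d$. All trajectories of length $T$ are represented exactly by adding $O(T^{o(1)}((TM)^{d/(d+1)}+T))$ continuous generators, binary generators and constraints to the initial set. For one hidden layer, the size per step is sublinear in the number of neurons at every horizon. For any fixed depth, it is subpolynomial once $T\ge M^d$. Safety over the whole horizon reduces to one mixed-integer linear program of the same order of size. For $d=1$ and at most two hidden layers, a worst-case lower bound matches the construction up to the factor $T^{o(1)}$. The results concern representation size and not solver time.
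\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to certify a plant controlled by a feed-forward neural network (FNN) is to compute the states it can reach and test them against an unsafe region. Convex relaxations do this quickly but may be inconclusive \cite{everett}. Exact methods based on convex sets give a definite answer, but they have to list the affine pieces of the closed loop \cite{tran}.

Hybrid zonotopes \cite{bird} avoid this list by indexing the pieces with binary variables. Zhang and Xu \cite[Theorem 1]{zx} showed that a linear plant with a ReLU controller maps a hybrid zonotope exactly onto a hybrid zonotope. For $N$ neurons, their construction can use on the order of $2^N$ binary and $4^N$ continuous generators in one step. Ortiz et al.\ \cite{ortiz} reduced the growth over $T$ steps to $4NT$ continuous generators, $NT$ binary generators and $(3N+n)T$ constraints, where $n$ is the state dimension. Linear growth was also obtained in \cite{zzx}. The recent work \cite{zx26} charges four continuous generators, one binary generator and three constraints only to neurons whose input may change sign, which leaves the worst case at $\Theta(NT)$. To our knowledge this is the best published bound, and it is also the size of the usual mixed-integer linear program (MILP) \cite{fischetti}. Logarithmic encodings \cite{vielma} save binary variables, but their continuous part grows with the number of affine pieces.

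All of the linear-size constructions encode every neuron separately at every step. We show that this is unnecessary when the dimensions and the depth are fixed. Write $M$ for the product of the hidden widths and $d\le n$ for a bound on the rank of the first weight matrix. The paper makes three contributions. (i) Exact reachable sets are constructed with
\[
O\big(2^{5\sqrt{\log\min\{T,M^d\}}}\,\big((TM)^{d/(d+1)}+T\big)\big)
\]
additional generators and constraints, for arbitrary real weights (Theorem \ref{thm:main}). With one hidden layer, this is $O(N^{d/(d+1)})$ for one step, and it is smaller than $NT$ by a power of $N$ for every $T$. With more layers, it improves on $NT$ when the horizon is long enough. (ii) A single MILP of this size decides safety over the horizon (Proposition \ref{prop:safe}). (iii) For $d=1$ and one or two hidden layers, some planar reachable sets need $\Omega(\sqrt{TM}+T)$ generators in every representation (Theorem \ref{thm:lower}). For $d\ge2$ we do not determine the optimal exponent.

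The proofs draw on several known ideas. The exponent $d/(d+1)$ comes from cuttings of hyperplane arrangements, as it does in Hopcroft's problem \cite{chazelle}. Sharing one description among many evaluations is analogous to Uhlig's mass production of Boolean functions \cite{uhlig}. We achieve it with Ruzsa--Szemer\'edi graphs \cite{rs}, whose induced matchings were used to avoid interference on shared channels in \cite{blm,ams}, and with the expander construction of batch codes \cite{ikos}. The lower bound uses algebraically independent data, as in \cite{frt}, and a dimension count in the style of \cite{ss,raz}.

\section{Preliminaries \& Problem Statement}\label{sec:pre}

We write $[k]=\{1,\dots,k\}$. Logarithms have base two, and $\|\cdot\|$ is the maximum norm.

\subsection{Hybrid Zonotopes}

\begin{definition}\cite{bird}
A \emph{hybrid zonotope} is a set
\[
\left\{\mathbf c+\G^c\bm\xi^c+\G^b\bm\xi^b \,\left|\,
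\begin{array}{l}
\bm\xi^c\in[-1,1]^{n_g},\ \bm\xi^b\in\{\pm1\}^{n_b},\\
\A^c\bm\xi^c+\A^b\bm\xi^b=\mathbf b
\end{array}\right.\!\!\right\}
\]
with $\mathbf b\in\R^{n_c}$. This representation has $n_g$ \emph{continuous generators}, $n_b$ \emph{binary generators} and $n_c$ \emph{constraints}. Its \emph{size} is $n_g+n_b+n_c$.
\end{definition}

It is convenient to allow inequalities as well.

\begin{definition}
A \emph{model} of a set is a finite system of linear equations and inequalities, in bounded continuous variables and binary variables, whose solution set maps onto that set under an affine map. Its \emph{size} is the total number of variables, equations and inequalities, not counting variable bounds.
\end{definition}

\begin{lemma}\label{lem:model}
A model with $k_1$ continuous variables, $k_2$ binary variables, $k_3$ equations and $k_4$ inequalities gives a hybrid zonotope for the same set with $(n_g,n_b,n_c)=(k_1+k_4,\,k_2,\,k_3+k_4)$.
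\end{lemma}
\begin{proof}
Add a nonnegative slack to each inequality. The slacks are bounded because the variables are. Then rescale all ranges to $[-1,1]$ or $\{\pm1\}$.
\end{proof}

For $|a|\le H$, the relation $z=\relu(a)=\max\{0,a\}$ has the standard constant-size model
\begin{equation}\label{eq:relu}
0\le z\le H\beta,\quad a\le z\le a+H(1-\beta),\quad \beta\in\{0,1\}.
\end{equation}

\subsection{Cuttings and Permutation Networks}

\begin{lemma}\cite{cf,chazelle}\label{lem:cut}
Fix $d\ge1$. Given at most $w$ hyperplanes in $\R^d$ and $1\le r\le w$, one can cover $\R^d$ by $O(r^d)$ full-dimensional, possibly unbounded simplices such that the interior of each meets at most $w/r$ of the hyperplanes. Here a simplex is an intersection of at most $d+1$ closed half-spaces.
\end{lemma}

A \emph{switch} has two inputs and two outputs, and it either passes or exchanges its inputs.

\begin{lemma}\cite{benes}\label{lem:benes}
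If $\Lambda\ge2$ is a power of two, there is an acyclic network of $O(\Lambda\log\Lambda)$ switches whose settings realize exactly the permutations of its $\Lambda$ inputs.
\end{lemma}

\subsection{Problem Statement}

The closed-loop system is
\begin{equation}\label{eq:sys}
\x(t+1)=A_d\x(t)+B_d\uu(t),\qquad \uu(t)=\pi(\x(t)),
\end{equation}
with $\x(t)\in\R^n$ and $\uu(t)\in\R^m$. The controller has $L\ge1$ hidden layers of widths $w_1,\dots,w_L$. Starting from $\x^{(0)}=\x$, it computes
\[
\x^{(k)}=\relu(\W^{(k-1)}\x^{(k-1)}+\mathbf v^{(k-1)}),\quad k\in[L],
\]
and returns $\pi(\x)=\W^{(L)}\x^{(L)}+\mathbf v^{(L)}$. Put
\[
N=w_1+\dots+w_L,\qquad M=w_1\cdots w_L,
\]
and let $d\in[n]$ satisfy $\operatorname{rank}\W^{(0)}\le d$. \emph{The constants in $O(\cdot)$ depend only on $n$, $m$ and $L$.}

The initial set $\mathcal X_0$ is a hybrid zonotope with counts $(n_{g,0},n_{b,0},n_{c,0})$. Let $\mathcal T_T$ be the set of trajectories $(\x(0),\dots,\x(T))$ of \eqref{eq:sys} with $\x(0)\in\mathcal X_0$. The reachable set $\mathcal R_t$ is its projection onto $\x(t)$.

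\begin{problem}\label{prob:reach}
(Reachability analysis) Represent $\mathcal R_1,\dots,\mathcal R_T$ exactly by hybrid zonotopes of small size.
\end{problem}

\begin{problem}\label{prob:safe}
(Safety verification) For a hybrid zonotope $\mathcal O$, find a small MILP that decides whether $\mathcal R_t\cap\mathcal O=\emptyset$ for all $t\in[T]$.
\end{problem}

\section{Exact Reachability Analysis and Safety Verification}\label{sec:reach}

We first replace the controller by a table of matrices followed by a smaller network. We then let all time steps use one table, which yields solutions to Problems \ref{prob:reach} and \ref{prob:safe}.

\subsection{Local Analysis of a Standalone FNN}

Only a few neurons change sign on a cell of a cutting, and the others add up to an affine function. Which neurons change sign depends on the cell. The next lemma moves this dependence into a matrix, so that one nonlinear test serves all cells.

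\begin{lemma}\label{lem:local}
For every real $\rho\in[1,M]$ there are $K=O(\rho^d)$ matrices $\F_1,\dots,\F_K\in\R^{q\times(n+m+1)}$, with $q=O(M/\rho)$, and a set $\mathcal C\subset\R^q$ such that:
\begin{enumerate}
\item[(a)] $\uu=\pi(\x)$ if and only if $\F_j(\x,\uu,1)\in\mathcal C$ for some $j\in[K]$;
\item[(b)] for every $H>0$, the set $\mathcal C\cap[-H,H]^q$ has a model of size $O(M/\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho=w_1\cdots w_{k-1}r$ with $k\in[L]$ and $1\le r\le w_k$, and set $w_{L+1}=m$. Factor $\W^{(0)}=\W'\mathbf V$ with $\mathbf V\in\R^{d\times n}$. All neurons are functions of $\bm s=\mathbf V\x\in\R^d$.

\emph{Layers before $k$.} We claim that for $0\le i<k$ there is a cover of $\R^d$ by $O((w_1\cdots w_i)^d)$ polyhedral cells, each given by at most $(d+2)i$ inequalities, on each of which the pre-activations of layer $i+1$ agree with affine functions of $\bm s$.

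For $i=0$ take the single cell $\R^d$. Now take a cell obtained for $i-1$. The nonconstant affine functions attached to it vanish on at most $w_i$ hyperplanes. Apply Lemma \ref{lem:cut} with parameter $w_i$. The interior of each simplex meets at most one of the hyperplanes; if it meets one, split the simplex along it. Each affine function is nonnegative throughout, or nonpositive throughout, each resulting piece. Hence $\x^{(i)}$ is affine on the intersection of the piece with the old cell. This proves the claim.

\emph{Layer $k$.} For each cell obtained for $i=k-1$, apply Lemma \ref{lem:cut} with parameter $r$ to the hyperplanes of layer $k$, and intersect the simplices with the cell. We get a cover $\Delta_1,\dots,\Delta_K$ of $\R^d$ with $K=O(\rho^d)$. After padding with zero rows,
\[
\Delta_j=\{\bm s\mid \bm g_j(\bm s)\ge\bm0\}
\]
for an affine map $\bm g_j$ with $(d+2)L$ components.

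A neuron of layer $k$ is affine on $\Delta_j$ unless its hyperplane meets the interior of the corresponding simplex. There are at most $h=\lfloor w_k/r\rfloor$ such hyperplanes. Neurons that share a hyperplane can be merged, because
\[
\relu(\lambda a)=|\lambda|\relu(a)+\min\{\lambda,0\}\,a .
\]
Therefore the vector $\z=\W^{(k)}\x^{(k)}+\mathbf v^{(k)}$ satisfies, on $\Delta_j$,
\begin{equation}\label{eq:local}
z_l=e_{j,l}(\bm s)+\sum_{i=1}^h c_{j,l,i}\relu(a_{j,i}(\bm s))
\end{equation}
for $l\in[w_{k+1}]$, with affine functions $e_{j,l},a_{j,i}$ and real numbers $c_{j,l,i}$.

\emph{The common test.} Let $\F_j$ map $(\x,\uu,1)$ to $(\bm g,\bm e,\z^+,\z^-,\uu)$, where
\begin{gather*}
\bm g=\bm g_j(\mathbf V\x),\qquad e_l=e_{j,l}(\mathbf V\x),\\
z^\pm_{l,i}=\max\{\pm c_{j,l,i},0\}\,a_{j,i}(\mathbf V\x).
\end{gather*}
Let $\Psi$ be the part of the network that maps $\z$ to the output. It is the identity if $k=L$. Define $\mathcal C$ as the set of all $(\bm g,\bm e,\z^+,\z^-,\uu)$ with $\bm g\ge\bm0$ and $\uu=\Psi(\hat\z)$, where
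\[
\hat z_l=e_l+\sum_{i=1}^h\big(\relu(z^+_{l,i})-\relu(z^-_{l,i})\big).
\]
This set does not depend on $j$. By \eqref{eq:local} and positive homogeneity of $\relu$, we have $\F_j(\x,\uu,1)\in\mathcal C$ exactly when $\mathbf V\x\in\Delta_j$ and $\uu=\pi(\x)$. The cells cover $\R^d$, so (a) follows.

The dimension is $q=(d+2)L+(2h+1)w_{k+1}+m$, and the definition of $\mathcal C$ involves $2hw_{k+1}+\sum_{k<i\le L}w_i$ ReLUs. Both numbers are $O(M/\rho)$, since $M/\rho=(w_k/r)\prod_{k<i\le L}w_i$. On a box, all these ReLUs have bounded inputs, so \eqref{eq:relu} gives (b).
\end{proof}

\subsection{Sharing the Table Between Time Steps}

Selecting one of $K$ matrices takes $O(K)$ variables, so separate selections at $T$ steps take $O(KT)$. To avoid this product, we put the matrices on the edges of a bipartite graph. States enter at left vertices and are tested at right vertices. A right vertex receives a sum over all its neighbors, so the edges in use must not interfere with one another.

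Edges $a_1v_1,\dots,a_Tv_T$ of a bipartite graph with sides $U,V$ form an \emph{induced matching} if their endpoints are distinct and $a_tv_{t'}$ is not an edge for $t\ne t'$.

\begin{lemma}\label{lem:graph}
For every $T\ge1$ there is a bipartite graph with $O(T\,2^{4\sqrt{\log T}}\log^4(2T))$ vertices and edge labels in $[T]$ with the following property. For every $(j_1,\dots,j_T)\in[T]^T$, it has an induced matching $a_1v_1,\dots,a_Tv_T$ in which $a_tv_t$ has label $j_t$.
\end{lemma}

\begin{proof}
Put $k=2+\lceil\sqrt{\log(2T)}\,\rceil$ and $\kappa=16^kk^3$.

\emph{Step 1: repeating one label.} Let $\mu\in[T]$. We build a graph with at most $\kappa\mu$ vertices on each side and $\mu$ labels, in which the edges of each label form an induced matching of size $\mu$. This is the sphere construction of Behrend \cite{behrend}, as used in \cite{rs}.

Let $B=\lceil(k\mu)^{1/(k-2)}\rceil$. The left side is $X=\{0,\dots,B-1\}^k$ and the right side is $\{0,\dots,2B-2\}^k$. Since $k\ge3$ and $\log\mu\le(k-2)^2$, each side has at most
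\[
(2B)^k\le4^k\,k^{k/(k-2)}\,\mu^{1+2/(k-2)}\le\kappa\mu
\]
vertices. Inner products of elements of $X$ take at most $kB^2$ values, and $|X|/(kB^2)\ge\mu$. Hence there is a set $Y\subset X$ of $\mu$ vectors with the same Euclidean norm. Likewise, for each $\y\in Y$ there is a set $X_{\y}\subset X$ of $\mu$ vectors on which $\langle\cdot,\y\rangle$ is constant.

For $\y\in Y$ and $\bm a\in X_{\y}$, join $\bm a$ to $\bm a+\y$ by an edge with label $\y$. Suppose that $\bm a,\bm a'\in X_{\y}$ and that $\bm a$ is joined to $\bm a'+\y$. Then $\bm a'+\y=\bm a+\y'$ for some $\y'\in Y$. Taking the inner product with $\y$ gives $\langle\y',\y\rangle=\langle\y,\y\rangle$. The norms are equal, so $\y'=\y$ and $\bm a'=\bm a$. Thus each matching is induced.

\emph{Step 2: more labels.} To accommodate $Q\ge1$ labels, replace each left vertex by $\lceil Q/\mu\rceil$ copies with the same neighbors. An edge of label $\y$ gets the label $(\y,c)$ at the $c$-th copy. The edges of each new label again form an induced matching of size $\mu$. Keep $Q$ labels and delete the other edges. The resulting graph has at most $\kappa(Q+2\mu)$ vertices.

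\emph{Step 3: several labels at once.} Let $g=\lfloor T/\mu\rfloor$ and $\delta=\lceil\log(8T^3)\rceil$. Take $2g$ buckets. Each label in $[T]$ draws $\delta$ buckets uniformly and independently and is placed in them. The probability that, for some $i\in[g]$, all draws of some $i$ labels fall in a set of $i$ buckets is at most
\begin{equation}\label{eq:prob}
\sum_{i=1}^gT^i(2g)^i\Big(\frac{i}{2g}\Big)^{\delta i}
\le\sum_{i\ge1}(4T)^{-i}\le\frac1{3T}.
\end{equation}
Fix an outcome where this does not occur. By Hall's theorem, any set of at most $g$ labels can be assigned to distinct buckets that contain them.

For each nonempty bucket take the graph of Step 2 on its labels, and let $\Gamma_\mu$ be the disjoint union of these graphs. It has at most $\kappa(\delta T+4g\mu)\le\kappa(\delta+4)T$ vertices. For any set of at most $g$ labels, $\Gamma_\mu$ has an induced matching consisting of $\mu$ edges of each of them.

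\emph{Step 4: arbitrary multiplicities.} Take the disjoint union of the graphs $\Gamma_\mu$ over all powers of two $\mu\le T$. Since $k\le4+\sqrt{\log T}$, the number of vertices is as claimed. Given $(j_1,\dots,j_T)$, write the multiplicity of each label in binary. At most $\lfloor T/\mu\rfloor$ labels have the term $\mu$ in their expansion. Serve these labels in $\Gamma_\mu$. The union of the resulting matchings is induced and has the required multiplicities.
\end{proof}

For $R\ge1$, define
\begin{gather*}
\mathcal G_R=\{(\x,\uu)\in[-R,R]^{n+m}\mid\uu=\pi(\x)\},\\
\omega(T)=2^{5\sqrt{\log T}}.
\end{gather*}

\begin{proposition}\label{prop:copies}
For all $T\ge1$, $R\ge1$ and $\rho\in[1,M]$, the Cartesian power $(\mathcal G_R)^T$ has a model of size
\[
O\big(\omega(T)\,(\rho^d+TM/\rho)\big).
\]
\end{proposition}

\begin{proof}
Take the matrices and the set $\mathcal C$ of Lemma \ref{lem:local}. Let $\nu=\lceil K/T\rceil$, and list the matrices as $\F_{j,c}$ with $j\in[T]$ and $c\in[\nu]$, repeating some if necessary. Put $\mathcal D=[-R,R]^{n+m+1}$. Choose $H>0$ such that $\|\F_{j,c}\p\|\le H$ for all $j,c$ and all $\p\in\mathcal D$.

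Take the graph of Lemma \ref{lem:graph}. Write $a\sim v$ for adjacency and $j(a,v)$ for the label of an edge. Add isolated vertices so that $\Lambda=|U|\ge2$ is a power of two. Then $\Lambda\ge T$, and $\Lambda\log\Lambda+|V|=O(T\omega(T))$.

The model has variables $(\x_t,\uu_t)\in[-R,R]^{n+m}$ for $t\in[T]$, onto which it is projected, and three groups of constraints.

\emph{Routing.} Feed the $T$ vectors $(\x_t,\uu_t,1)$ and $\Lambda-T$ zero vectors into the network of Lemma \ref{lem:benes}. A switch with inputs $\bm i_1,\bm i_2\in\mathcal D$ and outputs $\bm o_1,\bm o_2\in\mathcal D$ is modeled by a variable $\beta\in\{0,1\}$ and
\begin{gather*}
\bm o_1+\bm o_2=\bm i_1+\bm i_2,\\
\|\bm o_1-\bm i_1\|\le2R\beta,\qquad\|\bm o_1-\bm i_2\|\le2R(1-\beta).
\end{gather*}
Denote the outputs of the network by $\p_a$, $a\in U$, and the last coordinate of $\p_a$ by $\alpha_a$. Exactly $T$ vertices have $\alpha_a=1$; call them \emph{occupied}. All others have $\p_a=\bm0$.

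\emph{Selection.} As in disjunctive programming \cite{balas}, introduce $\p_{a,c}\in\mathcal D$ and $\alpha_{a,c}\in\{0,1\}$ for $a\in U$ and $c\in[\nu]$, with
\begin{equation}\label{eq:select}
\begin{gathered}
\sum_c\p_{a,c}=\p_a,\qquad\sum_c\alpha_{a,c}=\alpha_a,\\
\|\p_{a,c}\|\le R\,\alpha_{a,c}.
\end{gathered}
\end{equation}

\emph{Testing.} For each $v\in V$ introduce $\gamma_v\in\{0,1\}$ and a vector $\y_v\in\mathcal C\cap[-H,H]^q$, using Lemma \ref{lem:local}(b). For all $a\in U$ and $v\in V$ impose
\begin{gather}
\alpha_a\le\sum_{v\sim a}\gamma_v,\qquad
\sum_{a\sim v}\alpha_a\le1+T(1-\gamma_v),\label{eq:cover}\\
\Big\|\y_v-\sum_{a\sim v}\sum_c\F_{j(a,v),c}\,\p_{a,c}\Big\|
\le(T+1)H(1-\gamma_v).\label{eq:test}
\end{gather}

\emph{Every solution projects into $(\mathcal G_R)^T$.} Fix a solution and $t\in[T]$. The vector $(\x_t,\uu_t,1)$ equals $\p_a$ for an occupied vertex $a$. By \eqref{eq:cover}, $a$ has a neighbor $v$ with $\gamma_v=1$, and $a$ is the only occupied neighbor of $v$. By \eqref{eq:select}, the other neighbors contribute zero to \eqref{eq:test}. At $a$, one vector $\p_{a,c}$ equals $\p_a$ and the rest vanish. Hence
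\[
\F_{j(a,v),c}(\x_t,\uu_t,1)=\y_v\in\mathcal C,
\]
and Lemma \ref{lem:local}(a) gives $\uu_t=\pi(\x_t)$.

\emph{Every point of $(\mathcal G_R)^T$ extends to a solution.} For each $t$ choose $(j_t,c_t)$ with $\F_{j_t,c_t}(\x_t,\uu_t,1)\in\mathcal C$. Take an induced matching $a_tv_t$ with labels $j_t$, and route the $t$-th vector to $a_t$. Set $\alpha_{a_t,c_t}=1$ and $\p_{a_t,c_t}=\p_{a_t}$, and set all other selection variables to zero. Let $\gamma_v=1$ exactly for $v\in\{v_1,\dots,v_T\}$.

The matching is induced, so $a_t$ is the only occupied neighbor of $v_t$. Thus \eqref{eq:cover} holds, and \eqref{eq:test} holds at $v_t$ with $\y_{v_t}=\F_{j_t,c_t}\p_{a_t}$. At any other $v$, the double sum in \eqref{eq:test} has norm at most $TH$, so we can take $\y_v=\y_{v_1}$.

\emph{Size.} Routing has size $O(\Lambda\log\Lambda)=O(\omega(T)T)$. Selection has size $O(\Lambda\nu)=O(\omega(T)(K+T))$. Constraint \eqref{eq:test} consists of $2q$ scalar inequalities for each $v$, regardless of the degree of $v$. Testing therefore has size $O(\Lambda+|V|M/\rho)=O(\omega(T)TM/\rho)$. Since $K=O(\rho^d)$ and $\rho\le M$, the bound follows.
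\end{proof}

\subsection{Exact Reachable Sets of the Closed Loop}

The states of a trajectory are produced one after another, but a model only has to check them. All $T$ checks can therefore be made together.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:sys} with arbitrary real matrices and biases, $\operatorname{rank}\W^{(0)}\le d$, and a hybrid zonotope initial set. For $T\ge1$ let
\begin{equation}\label{eq:S}
S=\omega\big(\min\{T,M^d\}\big)\,\big((TM)^{d/(d+1)}+T\big).
\end{equation}
Then $\mathcal T_T$, and each of $\mathcal R_1,\dots,\mathcal R_T$, has an exact hybrid zonotope representation with
\[
n_g\le n_{g,0}+CS,\quad n_b\le n_{b,0}+CS,\quad n_c\le n_{c,0}+CS,
\]
where $C$ depends only on $n$, $m$ and $L$.
\end{theorem}

\begin{proof}
Since $\mathcal X_0$ is compact and $\pi$ is continuous, some $R\ge1$ bounds all states and inputs up to time $T$. We first show that $(\mathcal G_R)^T$ has a model of size $O(S)$.

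If $T\le M^d$, then $\rho=(TM)^{1/(d+1)}$ lies in $[1,M]$, and
\[
\rho^d=TM/\rho=(TM)^{d/(d+1)}.
\]
Proposition \ref{prop:copies} gives the model. If $T>M^d$, divide the $T$ factors into at most $2T/M^d$ groups of at most $M^d$ factors. By the first case, each group has a model of size $O(\omega(M^d)M^d)$. The total is $O(\omega(M^d)T)$.

Now require that $(\x(t),\uu(t))_{0\le t<T}\in(\mathcal G_R)^T$ and $\x(T)\in[-R,R]^n$. Add the $nT$ equations $\x(t+1)=A_d\x(t)+B_d\uu(t)$. Finally, add the variables and constraints of $\mathcal X_0$, and $n$ equations that express $\x(0)$ in terms of its generators. The solutions project exactly onto $\mathcal T_T$. Lemma \ref{lem:model} gives the stated counts, and projecting onto $\x(t)$ does not change them.
\end{proof}

The next corollary compares \eqref{eq:S} with the linear count $NT$.

\begin{corollary}\label{cor:regimes}
Fix $n$, $m$ and $L$. The size added to the initial set in Theorem \ref{thm:main} satisfies the following.
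\begin{enumerate}
\item[(a)] If $L=1$, it is $O(N^{d/(d+1)})$ for $T=1$, and at most $TN^{d/(d+1)+o(1)}$ uniformly in $T$ as $N\to\infty$.
\item[(b)] If $T\ge M^d$, it is at most $T\,2^{O(\sqrt{\log(2N)})}$.
\item[(c)] If all widths equal $w$, $0<\epsilon\le1$ and $T\ge w^{d(L-1)-1+\epsilon}$, it is at most $Tw^{1-\epsilon/(d+1)+o(1)}$ as $w\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\omega(1)=1$, and $\omega(M^d)\le2^{5\sqrt{dL\log N}}$ because $M\le N^L$. Moreover,
\[
S/T\le\omega(M^d)\big((M^d/T)^{1/(d+1)}+1\big).
\]
In the three cases, $M^d/T$ is at most $N^d$, $1$ and $w^{d+1-\epsilon}$, respectively.
\end{proof}

\begin{remark}
The case $T=1$ represents the same set as \cite[Theorem 1]{zx}, under the same hypotheses. The $O(NT)$ construction of \cite{ortiz} remains available, and it can be the smaller one for deep controllers at short horizons.
\end{remark}

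\begin{remark}
A valid $R$ can be found by interval arithmetic, and it affects only the coefficients. In fixed dimension, cuttings are computable in polynomial time \cite{chazelle}. The graph of Lemma \ref{lem:graph} is independent of the plant and the weights; for $T=1$ a single edge suffices. By \eqref{eq:prob}, random draws give a valid graph with probability at least $2/3$, and each further draw per label halves the bound on the failure probability. An invalid graph could lose trajectories, although it could not create false ones.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} bounds the dimensions of the matrices that define the hybrid zonotope. These matrices may have more nonzero entries than those of \cite{ortiz}, and $C$ is large. We make no claim about solver time or about the tightness of the convex relaxation, which is studied in \cite{zx,glunt}.
\end{remark}

\subsection{Safety Verification}

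Since Theorem \ref{thm:main} describes whole trajectories, one feasibility problem covers all time steps.

\begin{proposition}\label{prop:safe}
Let $\mathcal X_0$ and $\mathcal O$ be hybrid zonotopes of sizes $s_0$ and $s_o$. There is an MILP of size $s_0+s_o+O(S)$ that is infeasible if and only if $\mathcal R_t\cap\mathcal O=\emptyset$ for all $t\in[T]$.
\end{proposition}

\begin{proof}
Let $R'$ bound the norms of all points in $\mathcal O$ and in $\mathcal R_1,\dots,\mathcal R_T$. Take $(\x(0),\dots,\x(T))\in\mathcal T_T$, a point $\bm o\in\mathcal O$, and variables $\beta_t\in\{0,1\}$. Impose
\[
\sum_{t=1}^T\beta_t=1,\qquad\|\x(t)-\bm o\|\le2R'(1-\beta_t),\quad t\in[T].
\]
A solution exists exactly when some trajectory is in $\mathcal O$ at some time $t\in[T]$.
\end{proof}

\section{Limits of Complexity Reduction}\label{sec:lower}

This section bounds from below the size of every hybrid zonotope that equals $\mathcal R_T$, however it was obtained.

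\subsection{A Family of Planar Systems}

The controllers are perturbed sawtooth functions, in the spirit of \cite{telgarsky}. That two hidden layers can produce quadratically many freely chosen pieces is known \cite{shen}; we prove the version needed here.

\begin{lemma}\label{lem:saw}
Let $L\in\{1,2\}$ and fix any widths. There are a network $\varphi:\R\to\R$ with these widths and $P\ge M/2$ pairwise disjoint closed intervals $I_1,\dots,I_P\subset[0,1]$ such that $\varphi$ maps each $I_j$ affinely onto $[0,1]$, with slopes $\theta_1,\dots,\theta_P$ that are algebraically independent over $\mathbb Q$.
\end{lemma}

\begin{proof}
Put $(r,s)=(1,w_1)$ if $L=1$, and $(r,s)=(\lceil w_1/2\rceil,w_2)$ if $L=2$. Let $P=rs$. Choose $r$ disjoint closed intervals of equal positive length in $[0,1]$, called blocks. Divide block $i$ by points $t_{i,0}<\dots<t_{i,s}$ into $s$ parts of equal length $\ell$.

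Algebraically independent tuples are dense in $\R^P$. We may therefore choose algebraically independent numbers $\theta_{i,l}$, for $i\in[r]$ and $l\in[s]$, as close as we wish to $(-1)^{l-1}3/\ell$. Set $\theta_{i,0}=0$. On block $i$ define
\begin{align*}
g_l(\eta)&=|\theta_{i,l}-\theta_{i,l-1}|\,(\eta-t_{i,l-1}),\\
\varphi(\eta)&=-1+\sum_{l=1}^s(-1)^{l-1}\relu(g_l(\eta)).
\end{align*}
The sign of $\theta_{i,l}-\theta_{i,l-1}$ is $(-1)^{l-1}$, so $\varphi$ has slope $\theta_{i,l}$ on part $l$. Its values at the division points are alternately close to $-1$ and $2$. The interior of each part thus contains an interval that is mapped onto $[0,1]$.

If $L=1$, these formulas already define a network. If $L=2$, extend each $g_l$ by linear interpolation between the blocks. From the first block endpoint to the last, $g_l$ is then a constant plus a linear combination of the functions $\relu(\eta-e)$, where $e$ runs over the first $2r-1\le w_1$ block endpoints. These functions form the first layer, and any unused neuron gets zero weights.
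\end{proof}

Take $n=2$, $m=1$ and
\begin{equation}\label{eq:hard}
\begin{gathered}
A_d=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
B_d=\begin{bmatrix}1\\0\end{bmatrix},\quad
\pi(\x)=\varphi(x_1),\\
\mathcal X_0=\{(\eta,\eta)\mid0\le\eta\le1\}.
\end{gathered}
\end{equation}
Here $d=1$, and $\mathcal R_T=\{(\varphi^{\circ T}(\eta),\eta)\mid0\le\eta\le1\}$, where $\varphi^{\circ T}$ is the $T$-th iterate.

For a word $(j_1,\dots,j_T)\in[P]^T$, consider the points $\eta$ with $\varphi^{\circ(t-1)}(\eta)\in I_{j_t}$ for all $t\in[T]$. By induction on $T$, they form an interval that $\varphi^{\circ T}$ maps affinely onto $[0,1]$ with slope $\prod_t\theta_{j_t}$. Different words give disjoint intervals.

\subsection{Number of Binary Generators}

The first bound is a standard convexity argument; compare the midpoint lemma of \cite{lubin}.

\begin{proposition}\label{prop:binary}
For \eqref{eq:hard}, every hybrid zonotope equal to $\mathcal R_T$ has $n_b\ge T\log P$.
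\end{proposition}

\begin{proof}
Each of the $P^T$ intervals has an interior point $\eta$ with $\varphi^{\circ T}(\eta)=1/2$. If two of the points $(1/2,\eta)$ belonged to one convex subset of $\mathcal R_T$, then $\varphi^{\circ T}$ would be constant between them. This is impossible because the slopes are nonzero. A hybrid zonotope is a union of $2^{n_b}$ convex sets, so $2^{n_b}\ge P^T$.
\end{proof}

\subsection{Number of Continuous Generators}

Counting parameters gives only $n_g=\Omega(\sqrt P)$, since the same $P$ slopes are reused at every step. To gain a factor $\sqrt T$, we show that the gradients of the slopes of $\mathcal R_T$ with respect to $\theta_1,\dots,\theta_P$ all lie in the image of one bilinear map.

A \emph{derivation} of $\R$ is a $\mathbb Q$-linear map $\partial:\R\to\R$ with $\partial(ab)=a\,\partial b+b\,\partial a$. There are derivations $\partial_1,\dots,\partial_P$ with $\partial_i\theta_i=1$ and $\partial_i\theta_j=0$ for $j\ne i$. To obtain them, extend the $\theta_j$ to a transcendence basis of $\R$ over $\mathbb Q$, take formal partial derivatives, and use the fact that derivations extend to algebraic field extensions in characteristic zero \cite[Ch.~VIII, \S5]{lang}. We apply derivations to vectors and matrices entrywise.

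\begin{proposition}\label{prop:cont}
For \eqref{eq:hard}, every hybrid zonotope equal to $\mathcal R_T$ has
\[
n_g\ge\sqrt{PT}/\mathrm e-T-1,
\]
regardless of $n_b$ and $n_c$.
\end{proposition}

\begin{proof}
The claim is trivial for $T>P$, so let $T\le P$. Put
\[
\mathbf H=\begin{bmatrix}\G^c\\(\A^c)^\top\A^c\end{bmatrix}\in\R^{(n_g+2)\times n_g}.
\]
The lower block has the same kernel as $\A^c$. For a $T$-element set $J\subset[P]$, write $\theta_J=\prod_{j\in J}\theta_j$.

\emph{Each slope comes from an edge.} The set $\mathcal R_T$ contains a nondegenerate segment with direction $(\theta_J,1)$. For fixed $\bm\xi^b$, the feasible vectors $\bm\xi^c$ form a polytope. Its image is a convex subset of the graph of a function, and so has dimension at most one. Finitely many such images cover the segment, so one of them is a nondegenerate segment with direction $(\theta_J,1)$. The edge graph of a polytope is connected. Hence some edge of this polytope has a direction vector $\bm\zeta_J$ with
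\begin{equation}\label{eq:edge}
\mathbf H\bm\zeta_J=(\theta_J,1,0,\dots,0)^\top.
\end{equation}

Let $E$ be the set of coordinates that lie in $(-1,1)$ at the midpoint of this edge. The vectors in $\ker\A^c$ that are supported on $E$ form the direction space of the edge, so they are exactly the multiples of $\bm\zeta_J$. By \eqref{eq:edge}, the submatrix of $\mathbf H$ with rows $2,\dots,n_g+2$ and columns in $E$ has trivial kernel. Its rows therefore span $\R^E$. Consequently there is $\bm\lambda_J\in\R^{n_g+2}$, with first entry $1$, such that $\bm\lambda_J^\top\mathbf H$ vanishes on $E$.

\emph{Differentiation.} Applying $\partial_i$ to \eqref{eq:edge} gives
\[
(\partial_i\mathbf H)\bm\zeta_J+\mathbf H\,\partial_i\bm\zeta_J=(\partial_i\theta_J,0,\dots,0)^\top.
\]
The vector $\partial_i\bm\zeta_J$ is supported on $E$. Multiplying by $\bm\lambda_J^\top$ therefore yields
\begin{equation}\label{eq:bilinear}
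\bm\lambda_J^\top(\partial_i\mathbf H)\bm\zeta_J=\partial_i\theta_J=
\begin{cases}\theta_J/\theta_i,&i\in J,\\0,&i\notin J.\end{cases}
\end{equation}

\emph{Dimension count.} For each $T$-element set $I\subset[P]$ define the real polynomial
\[
Q_I(\bm\lambda,\bm\zeta)=\prod_{i\in I}\bm\lambda^\top(\partial_i\mathbf H)\bm\zeta .
\]
By \eqref{eq:bilinear}, $Q_I(\bm\lambda_J,\bm\zeta_J)\ne0$ if and only if $I=J$. The $Q_I$ are thus linearly independent. Each is homogeneous of degree $T$ in $\bm\lambda$ and of degree $T$ in $\bm\zeta$, and each of these vectors has at most $n_g+2$ entries. It follows that
\begin{align*}
\Big(\frac PT\Big)^T\le\binom PT&\le\binom{n_g+T+1}{T}^2\\
&\le\Big(\frac{\mathrm e\,(n_g+T+1)}{T}\Big)^{2T}.
\end{align*}
Taking the $2T$-th root proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L\in\{1,2\}$ and fix widths with $M\ge4$. There is a planar single-input system \eqref{eq:sys} with these widths, $d=1$, and a segment as initial set, such that for every $T\ge1$ every hybrid zonotope equal to $\mathcal R_T$ satisfies
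\[
n_g+n_b\ge\max\Big\{\frac{\sqrt{TM/2}}{\mathrm e}-1,\ T\log\frac M2\Big\}.
\]
Hence, for $d=1$ and $L\le2$, the total size in Theorem \ref{thm:main} is optimal in the worst case up to a factor $O(\omega(\min\{T,M\}))$.
\end{theorem}

\begin{proof}
Use \eqref{eq:hard}, where $P\ge M/2\ge2$. Proposition \ref{prop:binary} gives the second term, and also $n_b\ge T$. Adding this to Proposition \ref{prop:cont} gives the first term. The maximum is $\Omega(\sqrt{TM}+T)$, which is \eqref{eq:S} for $d=1$ without the factor $\omega$.
\end{proof}

\section{Examples}\label{sec:examples}

The two examples below evaluate the bounds for planar plants. They are asymptotic comparisons; no numerical experiments were run.

\begin{example}
Consider a planar single-input plant, such as the double integrator, with a controller that reads both states. Then $d=2$. With one hidden layer of width $w$, a single step uses $O(w^{2/3})$ cells, each crossed by at most $w^{2/3}$ neuron lines. The exact image adds $O(w^{2/3})$ generators and constraints, although the controller can have $\Theta(w^2)$ affine pieces. Table \ref{tbl} also lists longer horizons and two hidden layers.
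\end{example}

\begin{example}
Let the controller read one scalar output of the plant, so that $d=1$, and let it have two hidden layers of width $w$. For $T\le w^2$, the smallest possible size is, in the worst case, between $\Omega(w\sqrt T)$ and $O(w\sqrt T\,\omega(T))$. The linear construction has size $\Theta(wT)$. In particular, Corollary \ref{cor:regimes}(c) would be false without a condition on the horizon.
\end{example}

\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$d$&$L$&$T$&\cite{ortiz}&Theorem \ref{thm:main}&Theorem \ref{thm:lower}\\ \hline
2&1&$1$&$w$&$w^{2/3}$&$w^{1/2}$\\
2&1&$w$&$w^2$&$w^{4/3}$&$w$\\
2&1&$w^2$&$w^3$&$w^2$&$w^2$\\ \hline
2&2&$w^2$&$w^3$&$w^{8/3}$&$w^2$\\
2&2&$w^4$&$w^5$&$w^4$&$w^4$\\ \hline
1&2&$w$&$w^2$&$w^{3/2}$&$w^{3/2}$\\ \hline
\end{tabular}
\caption{Size of exact planar reachable sets for hidden layers of width $w$, up to factors $w^{o(1)}$. The last column is a worst-case lower bound over controllers with $\operatorname{rank}\W^{(0)}\le d$.}
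\label{tbl}
\end{table}

\section{Conclusion}\label{sec:conclusion}

In fixed dimension, exact hybrid zonotope reachability does not always need a generator for every neuron at every step. The size per step can be made sublinear in the number of neurons for controllers with one hidden layer at all horizons, and for controllers of any fixed depth at long horizons. The same bounds hold for an exact safety MILP. For controllers that read one scalar output and have at most two hidden layers, the size is optimal in the worst case up to a subpolynomial factor. For $d\ge2$ and one hidden layer, the optimal one-step exponent lies between $1/2$ and $d/(d+1)$, and we leave its value open.

\end{document}
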